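# THE DUALS OF A MINIMAX PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In McLinden's perturbational duality theory a concave-convex minimax problem has many duals, each of which is again a minimax problem. This paper determines what they have in common. Problems are given by closed proper saddle functions on finite-dimensional spaces. Two of them are called dual if they are the primal and dual problems of a generalized saddle program which, along with its dual program, is strongly consistent. It is shown that two problems are joined by a chain of dualities if and only if they have a common dual, and that this occurs if and only if they agree in two invariants. The first is a pair of indices locating the origin relative to the effective domain of the conjugate. The second is the growth type of the value of the game in which the players are confined to large balls. Every problem has a dual in which each player chooses at most one real number. If one of two problems has recession cones with nonempty interior, agreement of the invariants makes the problems dual to each other. An explicit example shows that this last hypothesis cannot be dropped, so duality is not transitive.

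## CONTENTS

Introduction
A Note to the Reader
§0: Preliminaries
§1: Two Invariants
§2: The Classification
§3: Duality Is Not Transitive
References

## Introduction

The dual of a convex minimization problem is a concave maximization problem. The dual of a minimax problem, in the theory of McLinden [2], is another minimax problem. Duality thus becomes a relation among objects of a single kind, and it can be applied repeatedly, with new perturbations at each step. McLinden emphasizes that the dual changes when the perturbations do. We ask how far it can change: *which minimax problems can be reached from a given one by duality?*

We first make the question precise, then recall what is known, and then describe the answer.

By a *problem* we mean an equivalence class of closed proper concave-convex functions on a product of two Euclidean spaces. A generalized saddle program is such a class, with a representative $H(u,x,v,y)$ concave in $(u,x)$ and convex in $(v,y)$. Its primal and dual problems are given by

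$$K(x,y)=H(0,x,0,y),\qquad L(w,z)=-H^*(-z,0,-w,0),$$

where $H^*$ is a conjugate of $H$ and we list the maximizing variable first. The program is *strongly consistent* if $\operatorname{ri}(\operatorname{dom}H)$ contains a point $(0,x,0,y)$. The dual program is strongly consistent if $\operatorname{ri}(\operatorname{dom}H^*)$ contains a point $(z,0,w,0)$. These are the conditions under which [2, Theorem 5.2] makes $K$ and $L$ well-defined problems. We say that $K$ and $L$ are *dual* if they arise in this way from some $H$ satisfying **both** conditions.

Conjugate saddle functions and their correspondence with convex programs are due to Rockafellar [8, 9, 10]. Dual games were considered by Lebedev and Tynjanskii [1], and the general theory was developed by McLinden [2, 3, 4, 5]. It shows that dual problems have the same lower saddle value and the same upper saddle value [2, Corollary 5.5.2]. It also shows that one has a saddle point exactly when the other does [2, Theorems 5.12 and 5.15]. We know of no earlier attempt at a converse.

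Our main invariant has relatives in convex programming. Tsuchiya, Lourenço, Muramatsu and Okuno [11, 12] regularize a semidefinite program on both sides and study the limits of its value inside the duality gap. Their two-parameter regularization corresponds to the perturbation used in Theorem 2.1 below. Nguyen [6] studies the rate at which nearly optimal points escape to infinity in certain convex problems. These papers analyze individual problems and do not address their classification under duality.

Here are the results. Put

$$V_K(R,S)=\sup_{|x|\le R}\ \inf_{|y|\le S}K(x,y).$$

Suppose for the moment that the lower and upper saddle values of $K$ and $L$ are finite. We then say that $K$ and $L$ have the same *growth type* if, for some $C$ and all large $R$ and $S$,

$$V_K(R,CS)\le V_L(CR,S)\qquad\text{and}\qquad V_L(R,CS)\le V_K(CR,S).$$

In §1 this notion is extended to all problems, and each problem is assigned two *indices* in $\{0,1,2\}$. Duality preserves the growth type and the indices. In particular, it preserves certain numbers lying strictly between the lower and upper saddle values.

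In §2 we prove that there are no other invariants. Two problems with the same indices and growth type have a common dual, in which each player chooses at most one real number (Theorem 2.3). For example, a problem whose lower and upper saddle values are finite and unequal is dual to the game $V_K$, in which the players merely choose radii. Nothing of this kind is visible in convex programming. There the primal problem has no maximizer and the dual has no minimizer, so the two consistency conditions force both indices to vanish, and only the value remains.

When one of two problems has recession cones with nonempty interior, the invariants decide whether the two are directly dual (Theorem 2.2). In §3 we show that in general they do not. Thus every chain of dualities can be replaced by one of length two, and length one does not always suffice. We do not classify the directly dual pairs in which neither problem satisfies the condition on recession cones.

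## A Note to the Reader

As in [2], a decimal number in parentheses, such as (31.1), refers to the result so numbered in Rockafellar's book [10]. Undefined terms are those of [2]. Zero-dimensional spaces are allowed; they can be avoided by adding a variable on which nothing depends. A finite continuous concave-convex function on a product of nonempty closed convex sets is identified with the problem given by its simple extensions (34.2.4).

## §0. Preliminaries

Let $K$ be a problem on $X\times Y$. We record what each player can guarantee by means of the sets

$$E(K)=\{(x,t,\alpha)\mid K(x,y)\ge\alpha+\langle t,y\rangle\ \text{ for all }y\},$$
$$F(K)=\{(y,s,\beta)\mid K(x,y)\le\beta+\langle s,x\rangle\ \text{ for all }x\}.$$

For $e=(x,t,\alpha)$ and $f=(y,s,\beta)$ put

$$\Delta(e,f)=\beta+\langle s,x\rangle-\alpha-\langle t,y\rangle,\qquad \|e\|=1+|x|+|t|+|\alpha|,$$

and define $\|f\|$ likewise. Call $e$ and $f$ *compatible* if $\Delta(e,f)\ge0$. The *polar* of a set consists of the points compatible with all its members. It is closed and convex. A *polar pair* is a pair of nonempty sets, each the polar of the other.

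Let $\varphi(x,t)=\sup_y\{\langle t,y\rangle-K(x,y)\}$ be the convex parent of $K$. By [2, Theorem 0.1], $\varphi$ depends only on the equivalence class, $E(K)$ is the hypograph of $-\varphi$, and $F(K)$ is the epigraph of $(y,s)\mapsto\varphi^*(-s,y)$. By (34.2), each closed proper convex function is the parent of exactly one problem. Hence

$$K\mapsto(E(K),F(K))$$

is a bijection from problems to polar pairs. The projections of these sets on the variables $x,y,s,t$ are, respectively, $\operatorname{dom}_1K$, $\operatorname{dom}_2K$, $\operatorname{dom}_1K^*$, $\operatorname{dom}_2K^*$ [2, Theorem 0.1 and Lemma 0.4].

*Exchanging the players* means replacing $K$ by $(y,x)\mapsto-K(x,y)$. This interchanges $E(K)$ and $F(K)$ and reverses the signs of $s,t,\alpha,\beta$.

We also use polar pairs $(E,F)$ for the spaces $X\times W$ and $Y\times Z$. Their points are written $(x,w;t,u;\alpha)$ and $(y,z;s,v;\beta)$, so that

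$$\Delta=\beta+\langle s,x\rangle+\langle v,w\rangle-\alpha-\langle t,y\rangle-\langle u,z\rangle.$$

Such a pair is *regular* if $0$ belongs to the relative interior of each of the four projections $E_t,E_u,F_s,F_v$.

**LEMMA 0.1.** *Each regular polar pair $(E,F)$ determines dual problems $K$ on $X\times Y$ and $L$ on $W\times Z$ by*

$$\begin{aligned}
E(K)&=\{(x,t,\alpha)\mid (x,w;t,0;\alpha)\in E\text{ for some }w\},\\
E(L)&=\{(w,u,\alpha)\mid (x,w;0,u;\alpha)\in E\text{ for some }x\},\\
F(K)&=\{(y,s,\beta)\mid (y,z;s,0;\beta)\in F\text{ for some }z\},\\
F(L)&=\{(z,v,\beta)\mid (y,z;0,v;\beta)\in F\text{ for some }y\},
\end{aligned}$$

*and every dual pair of problems arises in this way. For some constant $C$, each point $g$ of a set on the left admits a choice of the additional variable having norm at most $C\|g\|$. If two given problems satisfy the four inclusions "$\subset$", then they satisfy the four equations.*

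We call the points of $E$ and $F$ appearing on the right *lifts*.

PROOF. Given a program $H$, let $E$ consist of the points such that

$$H(u,x,v,y)\ge\alpha-\langle w,v\rangle+\langle t,y\rangle\quad\text{for all }v,y,$$

and let $F$ consist of those such that

$$H(u,x,v,y)\le\beta-\langle z,u\rangle+\langle s,x\rangle\quad\text{for all }u,x.$$

This is $(E(H),F(H))$ after a relabeling which preserves $\Delta$. Programs therefore correspond bijectively to polar pairs. By (6.6), $H$ is strongly consistent exactly when $0\in\operatorname{ri}E_u$ and $0\in\operatorname{ri}F_v$. Its dual is strongly consistent exactly when $0\in\operatorname{ri}E_t$ and $0\in\operatorname{ri}F_s$.

Assume the pair is regular, and let $W'$ be the span of $F_v$. Choose finitely many points of $F$ whose $v$-components have as convex hull a neighborhood of $0$ in $W'$. Suppose $(x,w;t,0;\alpha)\in E$, and let $w'$ be the orthogonal projection of $w$ on $W'$. Compatibility with the chosen points gives $|w'|\le C\|(x,t,\alpha)\|$. Moreover, $(x,w';t,0;\alpha)$ still belongs to the polar of $F$. This proves the bound for the first set on the right and shows that this set is closed.

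By [2, Theorem 1.4], the convex parent of $H(0,\cdot,0,\cdot)$ is obtained from that of $H$ by putting $u=0$ and taking the infimum over $w$. So $E(K)$ lies between the first set on the right and its closure, and the first equation follows. The third follows by exchanging the players. The other two follow by applying the same argument to $H^*$, whose convex and concave parents are the negatives of the concave and convex parents of $H$ [2, Theorem 0.2].

Finally, polarity reverses inclusions. Thus $E(K_1)\subset E(K)$ and $F(K_1)\subset F(K)$ imply $K_1=K$, and likewise for $L$. ∎

In particular, duality is a symmetric relation.

**LEMMA 0.2.** *For all large $R$ and $S$, the number $V_K(R,S)$ is finite and*

$$\begin{aligned}V_K(R,S)&=\max\{\alpha-S|t|\mid (x,t,\alpha)\in E(K),\ |x|\le R\}\\&=\min\{\beta+R|s|\mid(y,s,\beta)\in F(K),\ |y|\le S\}.\end{aligned}$$

*Hence $V_K$ depends only on the problem. It is concave and nondecreasing in $R$, and convex and nonincreasing in $S$.*

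PROOF. Take $R$ and $S$ so large that the open balls meet $\operatorname{ri}(\operatorname{dom}_1K)$ and $\operatorname{ri}(\operatorname{dom}_2K)$. Apply Fenchel's Duality Theorem (31.1) to the minimization of $\varphi(x,t)+S|t|$ subject to $|x|\le R$. Both of its relative interior conditions hold, so the two displayed extrema are finite, equal and attained. By the definitions of $E(K)$ and $F(K)$, the number $V_K(R,S)$ lies between them. ∎

Call $K$ *finite* if its lower and upper saddle values are both finite. In that case $E(K)$ has a point with $t=0$ and $F(K)$ has a point with $s=0$. Consequently $(0,0)\in\operatorname{dom}K^*$, and $V_K$ is bounded for large $R,S$.

## §1. Two Invariants

For $j=1,2$ define the *index*

$$i_j(K)=\begin{cases}0&\text{if }0\in\operatorname{ri}(\operatorname{dom}_jK^*),\\ 1&\text{if }0\in\operatorname{aff}(\operatorname{dom}_jK^*)\setminus\operatorname{ri}(\operatorname{dom}_jK^*),\\ 2&\text{if }0\notin\operatorname{aff}(\operatorname{dom}_jK^*).\end{cases}$$

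If either index is $0$, the lower and upper saddle values coincide (37.1.3). So a finite problem with unequal values has indices $(1,1)$.

Write $K\preceq L$ if, for some sufficiently large $C\ge1$, there are no real $R,S,\gamma$ such that

$$V_L(CR,S)<\gamma<V_K(R,CS),\qquad \min\{R,S\}\ge C(1+|\gamma|).\tag{1}$$

Any larger $C$ then serves as well. For finite problems, $K\preceq L$ says simply that $V_K(R,CS)\le V_L(CR,S)$ for some $C$ and all large $R,S$.

The relation is clearly reflexive. To see that it is transitive, suppose $K\preceq J\preceq L$ with constant $C$, and suppose (1) holds with $2C^2$ in place of $C$. Move $\gamma$ slightly so that it differs from $V_J(CR,CS)$. If $\gamma$ is the larger of these two numbers, then $K\preceq J$ is contradicted at $(R,CS)$. Otherwise $J\preceq L$ is contradicted at $(CR,S)$.

We say that $K$ and $L$ have the same *growth type* if $K\preceq L\preceq K$. The next lemma expresses $\preceq$ in terms of polar pairs.

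**LEMMA 1.1.** *One has $K\preceq L$ if and only if there is a constant $C$ such that*

$$\alpha-\beta\le C\big(\|e\|\,|v|+\|f\|\,|t|\big)\tag{2}$$

*for all $e=(x,t,\alpha)\in E(K)$ and $f=(z,v,\beta)\in F(L)$.*

PROOF. Assume (2). Compatibility with one fixed point of $F(K)$ and one of $E(L)$ gives a constant $C_0$ such that

$$\alpha\le C_0(1+|x|+|t|)\ \text{ on }E(K),\qquad-\beta\le C_0(1+|z|+|v|)\ \text{ on }F(L).$$

Suppose (1) holds with a constant $C'\ge C_0+1$. By Lemma 0.2, after lowering $\alpha$ and raising $\beta$, there are $e\in E(K)$, $f\in F(L)$ and $0<\eta\le1$ with

$$|x|\le R,\qquad|z|\le S,\qquad\alpha=\gamma+C'S|t|,\qquad\beta=\gamma-\eta-C'R|v|.$$

Then $|t|\le(C'S-C_0)|t|\le|\gamma|+C_0(1+R)$ and $\gamma\le\alpha\le C_0(1+R+|t|)$. Hence $\|e\|\le C_1R$, and similarly $\|f\|\le C_1S$, where $C_1$ depends only on $C_0$. Now (2) gives

$$\eta+C'(R|v|+S|t|)\le CC_1(R|v|+S|t|),$$

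which is impossible once $C'\ge CC_1$.

Conversely, let $K\preceq L$ with a constant $C$ so large that $\|e_0\|,\|f_0\|\le C$ for some $e_0\in E(K)$ and $f_0\in F(L)$. Given $e$ and $f$, put $a=\|e\|$ and $b=\|f\|$. Both (1) and (2) are unchanged when we exchange the players and also interchange $K$ and $L$. We may therefore assume $a\ge b$.

If $|v|\ge1/(2C^2)$, then $\alpha-\beta\le2a\le4C^2a|v|$. Otherwise put

$$\theta=\min\{1,\ b/(a|v|)\},\qquad R=6C\theta a,\qquad S=C(3+6C^2)b,$$

with $\theta=1$ if $v=0$. Note that $\theta a\ge b$ and $CR|v|\le6C^2b$. Any $\gamma$ slightly larger than $\beta+CR|v|$ exceeds $V_L(CR,S)$, by Lemma 0.2, and satisfies

$$C(1+|\gamma|)\le3Cb+C^2R|v|\le\min\{R,S\}.$$

Since (1) is excluded, $V_K(R,CS)\le\beta+CR|v|$. The point $\theta e+(1-\theta)e_0$ of $E(K)$ has first component of norm at most $\theta a+C\le R$. So Lemma 0.2 yields

$$\theta(\alpha-CS|t|)-(1-\theta)C^2S\le\beta+CR|v|.$$

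If $\theta=1$, this is an inequality of the form (2). If $\theta<1$, it gives $\theta(\alpha-CS|t|)\le C_2b=C_2\theta a|v|$, where $C_2$ depends only on $C$. Dividing by $\theta$ and adding $-\beta\le b\le a|v|$ again gives an inequality of the form (2). ∎

**THEOREM 1.2.** *Dual problems $K$ and $L$ have the same indices and the same growth type. Moreover, there are a constant $C$ and maps $e\mapsto w(e)\in W$ on $E(K)$ and $f\mapsto y(f)\in Y$ on $F(L)$ such that*

$$|w(e)|\le C\|e\|,\qquad|y(f)|\le C\|f\|,\qquad\alpha+\langle t,y(f)\rangle\le\beta+\langle v,w(e)\rangle\tag{3}$$

*for all $e=(x,t,\alpha)\in E(K)$ and $f=(z,v,\beta)\in F(L)$.*

PROOF. Take $(E,F)$ and the bounded lifts from Lemma 0.1. The last inequality in (3) says that the lifts of $e$ and $f$ are compatible. Since (3) implies (2), we have $K\preceq L$. By symmetry $L\preceq K$.

Let $\Gamma$ be the projection of $F$ on the variables $(s,v)$. By Lemma 0.1, its sections by $X\times\{0\}$ and $\{0\}\times W$ are $\operatorname{dom}_1K^*$ and $\operatorname{dom}_1L^*$. By regularity and (6.6), both subspaces meet $\operatorname{ri}\Gamma$. Taking either section therefore commutes with taking the relative interior (6.5.1). It also commutes with taking the affine hull, because $\Gamma$ and $\operatorname{aff}\Gamma$ coincide near a point of $\operatorname{ri}\Gamma$. Thus $i_1(K)$ and $i_1(L)$ both describe the position of the origin relative to $\Gamma$, and they are equal. Exchanging the players gives $i_2(K)=i_2(L)$. ∎

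The two maps in (3) run in opposite directions, as do the morphisms in Rischel's category of minimax problems [7].

The first corollary says that duality preserves the size of the strategies needed to secure a given payoff.

**COROLLARY 1.2.1.** *If $K$ and $L$ are dual, there is a constant $C$ with the following property. Whenever $\inf_yK(x,y)\ge\alpha$ with $\alpha$ real, there is a $w$ such that $\inf_zL(w,z)\ge\alpha$ and $|w|\le C(1+|x|+|\alpha|)$.*

PROOF. A bounded lift $(x,w;0,0;\alpha)$ of $(x,0,\alpha)\in E(K)$ shows that $(w,0,\alpha)\in E(L)$. ∎

For a finite problem and $\kappa>0$, put $\nu_K(\kappa)=\limsup_{S\to\infty}V_K(S^\kappa,S)$. This is a nondecreasing function of $\kappa$.

**COROLLARY 1.2.2.** *If finite problems $K$ and $L$ are joined by a chain of dualities, then $\nu_K(\kappa)=\nu_L(\kappa)$ at every point where $\nu_K$ is continuous.*

PROOF. The growth types agree. For $\kappa<\kappa'$ and large $S$,

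$$V_K((CS)^\kappa,CS)\le V_L(C(CS)^\kappa,S)\le V_L(S^{\kappa'},S).$$

Hence $\nu_K(\kappa)\le\nu_L(\kappa')$, and likewise $\nu_L(\kappa)\le\nu_K(\kappa')$. ∎

**EXAMPLE 1.3.** For $0<c<1$ let

$$K_c(x,y)=c\,\frac{x}{x+y}+(1-c)\,\frac{\sqrt x}{\sqrt x+y},\qquad x,y\ge1.$$

Each of these problems has lower value $0$, upper value $1$ and indices $(1,1)$. In each, both players attain their security levels, and there is no saddle point. The known duality theorems quoted in the Introduction therefore do not distinguish them. However, $V_{K_c}=K_c$, so $\nu_{K_c}=c$ on the interval $(1,2)$. No two of these problems are joined by a chain of dualities.

## §2. The Classification

Call a problem $L$ on $W\times Z$ *solid* if there are $w_0$ and $z_0$ such that

$$\langle v,w_0\rangle\ge|v|\ \text{ on }\operatorname{dom}_1L^*,\qquad-\langle u,z_0\rangle\ge|u|\ \text{ on }\operatorname{dom}_2L^*.\tag{4}$$

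By [2, Theorem 0.3], this means that both recession cones of $L$ have nonempty interior.

**THEOREM 2.1.** *Every problem $K$ has a solid dual on a space $W\times Z$ with $\dim W\le1$ and $\dim Z\le1$.*

PROOF. Choose $(a,b)\in\operatorname{ri}(\operatorname{dom}K^*)$, taking $a=0$ if $i_1(K)=0$ and $b=0$ if $i_2(K)=0$. Let $P$ and $Q$ be the orthogonal projections on $W=\mathbb Ra\subset X$ and $Z=\mathbb Rb\subset Y$. Put

$$E=\{(x,Px;t,u;\alpha)\mid u\in Z,\ (x,t+u,\alpha)\in E(K)\},$$
$$F=\{(y,Qy;s,v;\beta)\mid v\in W,\ (y,s+v,\beta)\in F(K)\}.$$

These sets correspond to the perturbation $K(x,y)-\langle v,x\rangle-\langle u,y\rangle$. They are compatible, because $E(K)$ and $F(K)$ are.

Suppose $(x,w;t,u;\alpha)$ is compatible with all of $F$. Replacing $(s,v)$ by $(s-v',v+v')$, with $v'\in W$ arbitrary, shows that $w=Px$. It follows that $(x,t+u,\alpha)\in E(K)$. So $E$ is the polar of $F$, and symmetrically $F$ is the polar of $E$. The pair is regular, since

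$$E_u=Z,\qquad F_v=W,\qquad E_t=\operatorname{dom}_2K^*+Z,\qquad F_s=\operatorname{dom}_1K^*+W.$$

The primal problem furnished by Lemma 0.1 is $K$. The dual problem $J$ satisfies $\operatorname{dom}_1J^*=W\cap\operatorname{dom}_1K^*$. If $a\ne0$, this set contains no negative multiple of $a$, since otherwise (6.1) would give $i_1(K)=0$. Thus $\operatorname{dom}_1J^*\subset\mathbb R_+a$. Similarly $\operatorname{dom}_2J^*\subset\mathbb R_+b$, and so $J$ is solid. ∎

The main step is to construct a program from two problems whose invariants agree.

**THEOREM 2.2.** *Let $K$ be any problem and let $L$ be solid. Then $K$ and $L$ are dual if and only if they have the same indices and the same growth type.*

PROOF. Necessity is Theorem 1.2. Assume that the invariants agree, and write $i_1,i_2$ for the common indices. By Lemma 1.1, inequality (2) holds for $(K,L)$ and for $(L,K)$. These hypotheses survive the exchange of players. We shall build a regular polar pair containing all the lifts required by Lemma 0.1. The constant $C$ may increase from line to line.

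We may assume that $\operatorname{dom}_1K^*$, $\operatorname{dom}_2K^*$, $\operatorname{dom}_1L^*$, $\operatorname{dom}_2L^*$ span $X,Y,W,Z$. Indeed, the components of $x,y,w,z$ orthogonal to these spans do not enter into $\Delta$, so they are unrestricted in the two polar pairs. Deleting them preserves the indices, solidity and (2). Restoring them as unrestricted components turns a regular pair for the reduced problems into one for the original problems.

*Step 1: Normalizations and estimates.* If $i_1=2$, there are $x_1$ and $w_1$ such that

$$\langle s,x_1\rangle=1\ \text{ on }\operatorname{dom}_1K^*,\qquad\langle v,w_1\rangle=1\ \text{ on }\operatorname{dom}_1L^*.$$

Then $E(K)$ and $E(L)$ are invariant under translation along $(x_1,0,1)$ and $(w_1,0,1)$, respectively. In this case let $E'(K)$ and $E'(L)$ be their sections by $\alpha=0$. If $i_1<2$, put $x_1=0$, $w_1=0$, $E'(K)=E(K)$ and $E'(L)=E(L)$.

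If $i_1=0$, then (4) forces $W=\{0\}$, and we put $x_0=0$. If $i_1>0$, proper separation (11.3) gives an $x_0$ such that $\langle s,x_0\rangle$ is nonnegative on $\operatorname{dom}_1K^*$ and positive on its relative interior.

Choose

$$f_K=(y_K,s_K,\beta_0)\in\operatorname{ri}F(K),\qquad f_L=(z_L,v_L,\beta_0)\in\operatorname{ri}F(L),$$

with $s_K=0$ if $i_1=0$. Take the common last component $\beta_0$ so large that the affine functions

$$n(e)=\Delta(e,f_K)\ \text{ on }E(K),\qquad n(e)=\Delta(e,f_L)\ \text{ on }E(L)$$

are at least $1$. Note that $\langle s_K,x_0\rangle>0$ and $\langle v_L,w_0\rangle\ge|v_L|>0$ when $i_1>0$.

For $f$ in a bounded subset of $\operatorname{aff}F(K)$, there is a single $\varepsilon>0$ such that $f_K\pm\varepsilon(f-f_K)\in F(K)$. Hence for such $f$,

$$|\Delta(e,f)|\le Cn(e)\qquad(e\in E(K)).\tag{5}$$

It follows that there is a bounded family of vectors $y_s$, for $s\in X$ with $|s|\le1$, such that

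$$|\langle s,x\rangle-\alpha-\langle t,y_s\rangle|\le Cn(e)\qquad(e\in E'(K)).\tag{6}$$

To see this, observe that $\beta$ is unrestricted in $\operatorname{aff}F(K)$ and that this affine set projects onto $\operatorname{aff}(\operatorname{dom}_1K^*)$. If $i_1<2$, the projection is $X$, and we apply (5) to points $(y_s,s,0)$ with $y_s$ affine in $s$. If $i_1=2$, we apply (5) to points $(y,s,0)$ whose $s$-components form a basis of $X$. We then take linear combinations, which is legitimate because $\alpha=0$.

From (6) we get $\|e\|\le C(n(e)+|t|)$ on $E'(K)$. The same argument gives $\|e\|\le C(n(e)+|u|)$ on $E'(L)$. By (4), the point $f_L+(z_0,0,0)$ belongs to $F(L)$, so the analogue of (5) yields $|u|\le-\langle u,z_0\rangle\le Cn(e)$. Thus

$$\|e\|\le C(n(e)+|t|)\ \text{ on }E'(K),\qquad\|e\|\le Cn(e)\ \text{ on }E'(L).\tag{7}$$

Exchanging the players defines sets $F'(K),F'(L)$, functions $n(f)\ge1$, and vectors $y_0,y_1,z_1$. Here $\langle t,y_0\rangle\le0$ on $\operatorname{dom}_2K^*$. If $i_2=2$, then $\langle t,y_1\rangle=-1$ on $\operatorname{dom}_2K^*$ and $\langle u,z_1\rangle=-1$ on $\operatorname{dom}_2L^*$. The counterpart of (7) holds, and in particular $|v|\le\|f\|\le Cn(f)$ on $F'(L)$.

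*Step 2: Compatible lifts.* These estimates turn (2) into

$$\alpha-\beta\le C\big(n(e)|v|+n(f)|t|\big)\qquad(e\in E'(K),\ f\in F'(L)).$$

For fixed $f$ this says that

$$\sup_{e\in E'(K)}\ \min_{|y|\le Cn(f)}\{\alpha+\langle t,y\rangle-\beta-Cn(e)|v|\}\le0.$$

The expression in braces is affine in $e$ and in $y$, and the ball is compact. By the minimax theorem (37.3.2), there is a $y_f$ with

$$|y_f|\le Cn(f),\qquad\alpha+\langle t,y_f\rangle\le\beta+Cn(e)|v|\quad\text{for all }e\in E'(K).\tag{8}$$

Symmetrically, for each $e=(w,u,\alpha)\in E'(L)$ there is an $x_e$ with

$$|x_e|\le Cn(e),\qquad\alpha-Cn(f)|u|\le\beta+\langle s,x_e\rangle\quad\text{for all }f\in F'(K).\tag{9}$$

Now fix $C$. For a constant $N\ge C$, to be chosen in Step 3, define the lifts

$$\begin{array}{ll}
(x,\ Nn(e)w_0;\ t,0;\ \alpha)&\text{for }e=(x,t,\alpha)\in E'(K),\\
(x_e+Nn(e)x_0,\ w;\ 0,u;\ \alpha)&\text{for }e=(w,u,\alpha)\in E'(L),\\
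(y,\ Nn(f)z_0;\ s,0;\ \beta)&\text{for }f=(y,s,\beta)\in F'(K),\\
(y_f+Nn(f)y_0,\ z;\ 0,v;\ \beta)&\text{for }f=(z,v,\beta)\in F'(L).
\end{array}$$

Between the first and third rows, and between the second and fourth, $\Delta$ has the same value as before lifting. The first and fourth rows are compatible by (8), (4) and $\langle t,y_0\rangle\le0$. The second and third are compatible by (9), (4) and $\langle s,x_0\rangle\ge0$.

Let $\hat E$ consist of the first two rows, together with all their translates along $(x_1,w_1;0,0;1)$ if $i_1=2$. Let $\hat F$ consist of the last two rows, together with all their translates along $(y_1,z_1;0,0;-1)$ if $i_2=2$. A translation of the first kind changes $\Delta$ by a multiple of

$$\langle s,x_1\rangle+\langle v,w_1\rangle-1,\tag{10}$$

which vanishes on $\hat F$ when $i_1=2$. The second kind is symmetric. So $\hat E$ and $\hat F$ are compatible, and they contain lifts of all points of $E(K),E(L),F(K),F(L)$.

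*Step 3: Points needed for regularity.* We claim that $N$ can be chosen so that the polar of $\hat E$ contains points with any sufficiently small $s$-component, and also points with any sufficiently small $v$-component.

Suppose $i_1=0$. Then $W=\{0\}$, so only $s$ needs attention. The projection of $F(K)$ on $(s,\beta)$ has $(0,\beta_0)$ in its interior. For small $s$, choose $y$ with $(y,s,\beta_0)\in F(K)$. The point $(y,z_L;s,0;\beta_0)$ is compatible with the first row. Against the second row it gives $\Delta=n(e)+\langle s,x_e\rangle$, which is nonnegative when $|s|\le1/C$.

Suppose $i_1>0$. For $v\in W$ and $s\in X$ put

$$g_v=(\lambda y_K,0;\ \lambda s_K,v;\ \lambda\beta_0),\qquad\lambda=1-\langle v,w_1\rangle,$$
$$h_s=(y_s,\mu z_L;\ s,\mu v_L;\ \mu\beta_0),\qquad\mu=1-\langle s,x_1\rangle.$$

We consider only $v$ and $s$ of norm at most $1$ for which $\lambda,\mu\in[\frac12,2]$. If $i_1=2$, expression (10) vanishes at both points, so it suffices to test them against the first two rows. In those rows $\alpha=\lambda\alpha=\mu\alpha$, since either $\lambda=\mu=1$ or $\alpha=0$. Write $\hat e$ for the lift of $e$. By (6), (7) and (9), there is a constant $C_1$, independent of $N$, such that

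$$\begin{array}{ll}
\Delta(\hat e,g_v)=n(e)\big(\lambda+N\langle v,w_0\rangle\big)&(e\in E'(K)),\\[2pt]
\Delta(\hat e,g_v)\ge n(e)\big(\tfrac12N\langle s_K,x_0\rangle-C_1\big)&(e\in E'(L)),\\[2pt]
\Delta(\hat e,h_s)\ge n(e)\big(\tfrac12N\langle v_L,w_0\rangle-C_1\big)&(e\in E'(K)),\\[2pt]
\Delta(\hat e,h_s)=\mu n(e)+\langle s,\ x_e+Nn(e)x_0\rangle&(e\in E'(L)).
\end{array}$$

The middle two expressions are nonnegative for all large $N$. Once $N$ is fixed, the other two are nonnegative for all small $v$ and $s$, uniformly in $e$. This proves the claim. Take $N$ so large that the claim also holds with the players exchanged.

*Step 4: Completion.* By Step 3 there is a finite set $F_1$, compatible with $\hat E$, whose convex hull has $0$ in the interior of its $s$-projection and of its $v$-projection. After raising each $\beta$ in $F_1$ by $1$, we have $\Delta\ge1$ on $\hat E\times F_1$. There is likewise a finite set $E_1$, compatible with $\hat F$, whose convex hull has $0$ in the interior of its $t$-projection and of its $u$-projection.

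Choose $\hat e_1\in\hat E$ with $t=0$ and $\hat e_2\in\hat E$ with $u=0$. For $0<\varepsilon<1$ put

$$E_2=\{(1-\varepsilon)\hat e_k+\varepsilon e\mid k=1,2;\ e\in E_1\}.$$

This set retains both stated properties of $E_1$. For small $\varepsilon$ it is also compatible with $F_1$.

Let $F$ be the polar of $\hat E\cup E_2$, and let $E$ be the polar of $F$. Then $(E,F)$ is a polar pair with $E\supset\hat E\cup E_2$ and $F\supset\hat F\cup F_1$. It is regular and contains all the required lifts. By Lemma 0.1, $K$ and $L$ are dual. ∎

The question raised in the Introduction can now be answered.

**THEOREM 2.3.** *For any two problems $K$ and $L$, the following conditions are equivalent:*

(a) *$K$ and $L$ are joined by a finite chain of dualities;*

(b) *$K$ and $L$ have the same indices and the same growth type;*

(c) *$K$ and $L$ have a common dual;*

(d) *$K$ and $L$ have a common dual in which each player has at most one real variable.*

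PROOF. Theorem 1.2 and the transitivity of $\preceq$ show that (a) implies (b). Assume (b), and let $J$ be the solid dual of $K$ given by Theorem 2.1. By Theorem 1.2, $J$ has the indices and growth type of $K$, and hence those of $L$. By Theorem 2.2 it is dual to $L$, which gives (d). Clearly (d) implies (c), and (c) implies (a). ∎

**COROLLARY 2.3.1.** *Two problems possessing saddle points have a common dual if and only if they have the same indices and the same saddle value.*

PROOF. By Lemma 0.2, if $K$ has a saddle point, then $V_K$ equals the saddle value for all large $R,S$. ∎

Call a function $\phi$ on a quadrant $[R_0,\infty)^2$, with $R_0>0$, a *profile* if it is bounded and continuous, concave and nondecreasing in its first argument, and convex and nonincreasing in its second.

**COROLLARY 2.3.2.** *Every profile $\phi$ is a solid finite problem with indices $(1,1)$, and $V_\phi=\phi$ for large arguments. Every finite problem $K$ with indices $(1,1)$ is dual to the profile obtained by restricting $V_K$ to a sufficiently distant quadrant. Hence the finite problems with indices $(1,1)$, taken up to chains of dualities, correspond bijectively to the growth types of profiles.*

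PROOF. Monotonicity gives $V_\phi=\phi$. Together with boundedness, it also gives $\operatorname{dom}\phi^*=[0,\infty)\times(-\infty,0]$. This proves the first assertion. The restriction of $V_K$ is a profile by Lemma 0.2 and the continuity theorem (35.1). It has the same indices and growth type as $K$, so Theorem 2.2 applies. The last assertion now follows from Theorem 2.3. ∎

Both consistency conditions matter here. The minimization of $e^{-y}$ over $\mathbb R$, with no perturbation variables, is a strongly consistent program whose dual program is not strongly consistent. Its dual problem is the constant $0$, which has a different second index and a different growth type.

## §3. Duality Is Not Transitive

We now show that solidity cannot be omitted from Theorem 2.2. Let

$$T=\{p\in\mathbb R^2\mid1\ge p_1\ge p_2\ge0\}.$$

This triangle has vertices $\pi_0=(0,0)$, $\pi_1=(1,0)$ and $\pi_2=(1,1)$. Put $\theta(p)=p_1+p_2$, so that $\theta(\pi_k)=k$. For $x,y,w,z\ge1$ and $p\in T$ define

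$$K(x;y,p)=\theta(p)+\frac{(1-p_1)^2x+(1-p_2)^2\sqrt x}{y},$$

$$L(w,p;z)=\theta(p)-\frac z4\left(\frac{p_1^2}{w}+\frac{p_2^2}{\sqrt w}\right).$$

The point $p$ is chosen by the minimizer in $K$ and by the maximizer in $L$. Both functions are concave-convex, because $q^2/r$ is convex in $(q,r)$ and nonincreasing in $r>0$.

**THEOREM 3.1.** *These problems $K$ and $L$ have a common dual, but they are not dual to each other.*

PROOF. Both problems have lower value $0$ and upper value $2$, and hence indices $(1,1)$. For $\xi>0$ one has

$$\min_{0\le q\le1}\{q+(1-q)^2\xi\}=\max_{0\le q\le1}\Big\{q-\frac{q^2}{4\xi}\Big\}=\omega(\xi),$$

where $\omega(\xi)=\xi$ for $\xi\le\frac12$ and $\omega(\xi)=1-1/(4\xi)$ otherwise. In both extrema the optimal $q$ is nondecreasing in $\xi$. Therefore, for $R,S\ge1$,

$$\min_{p\in T}K(R;S,p)=\max_{p\in T}L(R,p;S)=\omega(R/S)+\omega(\sqrt R/S).$$

Call this number $J(R,S)$. Since $|p|\le2$ on $T$, for large $R,S$ we have

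$$J(R-2,S)\le V_L(R,S)\le J(R,S)\le V_K(R,S)\le J(R,S-2).$$

The growth types of $K$ and $L$ thus agree, and Theorem 2.3 gives a common dual.

Suppose now that $K$ and $L$ are dual. For $i,j\in\{0,1,2\}$ and affine functions $A,B$ on $\mathbb R^2$, use the following terms:

- $(i,A)$ is a *lower pair* if $A(\pi_k)\le k$ for all $k\ge i$;
- $(j,B)$ is an *upper pair* if $B(\pi_k)\ge k$ for all $k\le j$.

We claim that for any finite collection of such pairs there are points $\rho(i,A)$ and $\pi(j,B)$ of $\mathbb R^2$ satisfying

$$A(\pi(j,B))\le B(\rho(i,A))\qquad\text{whenever }i\le j.\tag{11}$$

For a large integer $n$, take the following parameters.

| $k$ | $x_k$ | $\tau_k$ | $z_k$ | $\sigma_k$ |
|---|---|---|---|---|
| $0$ | $1$ | $0$ | $n^2$ | $n^{-1}$ |
| $1$ | $n^6$ | $n^{-5}$ | $n^4$ | $n^{-7}$ |
| $2$ | $n^4$ | $n^{-1}$ | $1$ | $0$ |

They satisfy $\tau_iz_j+\sigma_jx_i\le2/n$ whenever $i\le j$.

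We use the elementary bounds $a/r+br\ge2\sqrt{ab}$ and $a/r+r^2\ge a^{2/3}$, valid for $a,b\ge0$ and $r>0$. For $i=0,1,2$, respectively, they show that $K(x_i;y,p)+\tau_iy-\theta(p)$ is at least

$$0,\qquad2\sqrt n\,(1-p_1),\qquad2\sqrt n\,(1-p_2).$$

For $j=0,1,2$, respectively, they show that $\theta(p)+\sigma_jw-L(w,p;z_j)$ is at least

$$\sqrt n\,p_1,\qquad(\sqrt n\,p_2^2/4)^{2/3},\qquad0.$$

As $n\to\infty$, the $i$-th bound in the first list tends to infinity uniformly on compact subsets of $T$ missing the face $\operatorname{conv}\{\pi_k\mid k\ge i\}$. On that face $A\le\theta$ for every lower pair $(i,A)$. The corresponding statements hold for the second list, the faces $\operatorname{conv}\{\pi_k\mid k\le j\}$, and upper pairs. So, given $0<\varepsilon\le1$, for all large $n$ every pair in our collection satisfies

$$K(x_i;y,p)\ge A(p)-\varepsilon-\tau_iy\qquad\text{or}\qquad L(w,p;z_j)\le B(p)+\varepsilon+\sigma_jw,$$

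respectively, for all $y,w\ge1$ and $p\in T$.

These inequalities define points $e\in E(K)$ and $f\in F(L)$ with $\|e\|\le Cx_i$ and $\|f\|\le Cz_j$, where $C$ is independent of $n$ and $\varepsilon$. Write their images under the maps of Theorem 1.2 as $(w,\rho(i,A))$ and $(y,\pi(j,B))$. Then (3) gives

$$A(\pi(j,B))\le B(\rho(i,A))+2\varepsilon+C'(\tau_iz_j+\sigma_jx_i),$$

with $C'$ also independent of $n$ and $\varepsilon$. The finite linear system (11) can thus be solved with arbitrarily small error. The right-hand sides for which a finite system of linear inequalities is solvable form a polyhedral set (19.3), which is closed. So (11) has an exact solution, as claimed.

It remains to choose a collection for which (11) is impossible. Let $\lambda_0,\lambda_1,\lambda_2$ be the barycentric coordinate functions of $T$. Use the upper pairs $(j,B_j^\pm)$, where

$$B_j^\pm=j\pm\big(\lambda_1-\lambda_1(\pi_j)\big),$$

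and the lower pairs

$$(j,\ j\pm\lambda_k)\quad(k\ne j),\qquad(0,\theta),\qquad(0,\ \theta-\lambda_l)\quad(l=0,1,2).$$

Write $\pi(j,B_j^\pm)=m_j\pm d_j$. Then (11) reads

$$A(m_j\pm d_j)\le j\pm\big(\lambda_1(\rho(i,A))-\lambda_1(\pi_j)\big)\qquad(i\le j).\tag{12}$$

Adding the two inequalities gives $A(m_j)\le j$. Applied to the pairs $(j,\ j\pm\lambda_k)$, this yields $\lambda_k(m_j)=0$ for $k\ne j$. Hence $m_j=\pi_j$.

Now let $\{j,k,l\}=\{0,1,2\}$, and let $A$ be $\theta$ or $\theta-\lambda_l$. Since $A(\pi_j)=j$ and $A(\pi_k)=k$, the inequalities (12) with $i=0$ are equations for both $j$ and $k$. Denoting the linear part of $A$ by $A'$, we obtain

$$A'(d_j)+\lambda_1(\pi_j)=\lambda_1(\rho(0,A))=A'(d_k)+\lambda_1(\pi_k).$$

Comparison of the two choices of $A$ shows that $\lambda_l'(d_j-d_k)=0$. So $d_j-d_k$ is a multiple of $\pi_j-\pi_k$, and the choice $A=\theta$ identifies the multiple:

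$$d_j-d_k=\frac{\lambda_1(\pi_k)-\lambda_1(\pi_j)}{j-k}\,(\pi_j-\pi_k).$$

Explicitly,

$$d_1-d_0=(-1,0),\qquad d_2-d_1=(0,1),\qquad d_2-d_0=(0,0).$$

The sum of the first two equations contradicts the third. Therefore $K$ and $L$ are not dual. ∎
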